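\documentclass[onecolumn,11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{\LARGE\bf Optimal Rates for Scalable Multi-Agent\\ Reinforcement Learning with General Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ networked agents that use $\kappa$-hop policies to maximize the average of nonlinear functions of their local occupancy measures. For this problem, Ying, Ding, Koppel and Lavaei stated a bound of $\tO(\epsilon^{-2})$ samples for reducing the squared gradient norm to $\epsilon$ plus a truncation error, given a Q-function oracle. We remove the oracle and improve the rate in two ways. A model-free algorithm reaches $\epsilon$-stationarity with no truncation error from $\tO(\epsilon^{-3/2})$ samples, whatever the numbers of states and actions. A model-based algorithm, which stores $\kappa$-hop tables, needs $\tO(\epsilon^{-1})$ samples; its residual error vanishes when the transitions have range $\kappa$. On graphs of polynomial growth, both bounds are polylogarithmic in $n$. We prove that each exponent is optimal in its regime. The lower bound with exponent $3/2$ holds already for one agent with a cumulative reward and fully observed transitions.
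\end{abstract}

\section{INTRODUCTION}
Exploration and imitation are naturally expressed through nonlinear functions of the occupancy measure of a policy. Maximizing such a function is known as \emph{reinforcement learning (RL) with general utilities} \cite{hazan,variational}. Its gradient is an ordinary policy gradient for a policy-dependent \emph{shadow reward}, a fact that \cite{shadow} used to treat cooperative multi-agent RL (MARL) with a globally observed state.

In a large network, an agent sees only its surroundings. Building on the localization method of \cite{qu,lin}, Ying, Ding, Koppel and Lavaei \cite{ying} proposed an algorithm in which each agent works within a $\kappa$-hop neighborhood. Their main result \cite[Theorem 2]{ying} states that the average utility $F$ satisfies
\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\|\nabla F(\theta^t)\|^2=\mc O\big(\epsilon+n\phi_0^{2\kappa}\big)\quad\text{after }\tO(\epsilon^{-2})\text{ samples},
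\end{equation}
where $\phi_0<1$ is the spatial decay rate of the transitions. Later work covers safety constraints \cite{safe}, continuous spaces \cite{ren,wang1}, average rewards \cite{average} and neural critics \cite{wang2}. These guarantees retain an error tied to the radius of the critic, and we know of no stationarity rate better than $\epsilon^{-2}$ for a localized method. (Localized policy iteration \cite{lpi} has a different target, namely near-optimality for entropy-regularized cumulative rewards.)

Faster rates are known when the whole system is observed. We quote them all for the \emph{squared} gradient norm. Variance reduction gives $\tO(\epsilon^{-3/2})$ for general utilities \cite{tsivr,barakat} and for cumulative rewards \cite{paczolay}, under second-order regularity of the policy. Trajectory reuse gives $\tO(\epsilon^{-1})$ if the importance weights between policies have uniformly bounded variance \cite{montenegro}; in a network this variance can be exponential in $n$. The lower bounds of \cite{paczolay} concern an oracle that hides states and actions, and, as noted there, they do not cover the usual interaction with an MDP.

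This leaves three questions about \eqref{eq:old}: whether a localized method can lower the exponent, whether the residual error can be removed at a moderate cost, and what the best exponent is. We answer them for the criterion $\mc E=n\|\nabla F\|^2$, which is $n$ times stricter than that of \eqref{eq:old}. Let $V\le n$ be the largest size of a ball of a certain radius $\mc O(\log(n/\epsilon))$. On graphs of polynomial growth, $V$ is polylogarithmic.
\begin{itemize}
\item A model-free algorithm attains $\mc E\le\epsilon$, with no residual error, from $\tO(pV^4\epsilon^{-3/2})$ samples, where $p$ is the dimension of a local parameter (Theorem \ref{thm:free}).
\item A model-based algorithm attains $\mc E\le \epsilon+\tO(V^4\phi_0^{2\kappa})$ from $\tO(V^4\epsilon^{-1})$ samples times the size of a $\kappa$-hop transition table (Theorem \ref{thm:model}). The residual error is zero for transitions of range $\kappa$.
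\item No algorithm improves the exponent $1$. No bound that is free of the numbers of states and actions, and polynomial in $p$, improves the exponent $3/2$ (Theorem \ref{thm:lower}). To our knowledge, this is the first lower bound with exponent $3/2$ for observed transitions, even when $n=1$.
\end{itemize}
Neither algorithm needs the Q-function oracle or the weak-coupling condition $\rho<1/\gamma$ of \cite{ying}. Neither needs an exploration assumption, a Lipschitz score function, or a bound on importance weights.

Our agents observe only their $\kappa$-hop neighborhoods, but they relay scalar messages over $\mc O(\log(n/\epsilon))$ hops. Some change to the method of \cite{ying} is needed: Example \ref{ex:counter} shows that \eqref{eq:old} can fail, because $\kappa$-hop policies themselves transmit influence. We therefore do not rely on the estimates of \cite{ying}.

\subsection{Notations}
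We write $\|\cdot\|$ for the Euclidean norm, $\TV$ for total variation distance, and $\nabla_i$ for $\nabla_{\theta_i}$. A \emph{sample} is one transition of the real system. The notation $\tO$ treats $\gamma$ and the bounds $M_f,L_\lambda,M_\psi$ below as constants. It hides factors polylogarithmic in $1/\epsilon$, $1/\delta$ and the remaining parameters.

\section{PROBLEM FORMULATION}
We use the model of \cite{ying}. The agents $\N=\{1,\dots,n\}$ are the vertices of a connected undirected graph with distance $d$, and $\N_i^m=\{j:d(i,j)\le m\}$. They control an MDP with discount factor $\gamma\in(0,1)$ and initial distribution $\xi$.

\paragraph{Space Decomposition} States and actions lie in finite products $\mc S=\prod_i\mc S_i$ and $\mc A=\prod_i\mc A_i$. Agent $i$ can observe the coordinates in $\N_i^\kappa$.

\paragraph{Transition Decomposition} The unknown kernel is $\Pb(s'|s,a)=\prod_i\Pb_i(s_i'|s,a)$. Each factor may depend on all of $(s,a)$.

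\paragraph{Policy Factorization} We have $\pi_\theta(a|s)=\prod_i\pi^i_{\theta_i}(a_i|s_{\N_i^\kappa})$, where $\theta_i\in\R^{p_i}$ and $p_i\le p$. Each factor is positive and differentiable in $\theta_i$, with score $\psi_{\theta_i}=\nabla_i\log\pi^i_{\theta_i}$.

\paragraph{Local Utility} Let $\lambda_j^\theta(s_j,a_j)=\sum_{k\ge0}\gamma^k\Pr(s_j^k=s_j,a_j^k=a_j)$ under $\pi_\theta$. Agent $j$ knows a function $f_j$, and we set
\[
F_j(\theta)=f_j(\lambda_j^\theta),\qquad \Phi=\sum_jF_j,\qquad F=\Phi/n .
\]
The team maximizes $F$. We measure stationarity by
\[
\mc E(\theta):=\frac1n\sum_i\|\nabla_i\Phi(\theta)\|^2=n\|\nabla F(\theta)\|^2 .
\]
The factor $n$ keeps the criterion meaningful in large networks. For independent agents, $\|\nabla F\|^2=\mc O(1/n)$ at every policy.

\section{Localized Policy Gradient Algorithms with Shadow Reward}
Fix a horizon $H\ge1$. Let $\Pb_\theta$ and $\E_\theta$ refer to the law of $\tau=(s^0,a^0,\dots,s^{H-1},a^{H-1},s^H)$ under $\pi_\theta$. The local record $\tau_i=(s^k_{\N_i^\kappa},a_i^k)_{k<H}$ determines
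\[
\nu_i(\tau)=\sum_{k<H}\gamma^k\mathbf e(s_i^k,a_i^k),\qquad
\Psi_i(\theta;\tau)=\sum_{k<H}\psi_{\theta_i}(a_i^k|s^k_{\N_i^\kappa}),
\]
where $\mathbf e(\cdot)$ is a standard basis vector. We build gradient estimates from these two quantities, without Q-functions.

\subsection{Spatial Correlation Decay Assumption}
Let $M_{ij}$ be the largest total variation distance between $\Pb_i(\cdot|s,a)$ and $\Pb_i(\cdot|s',a')$ over pairs that differ only at agent $j$.

\begin{assumption}\label{as:decay}
There are $\beta>0$ and $\rho<\infty$ with $\sum_je^{\beta d(i,j)}M_{ij}\le\rho$ for all $i$. We put $\phi_0=e^{-\beta}$.
\end{assumption}

This is the condition of \cite{alfano,ying} without the requirement $\rho<1/\gamma$. Even with that requirement, the utilities outside $\N_i^\kappa$ cannot be dropped from the gradient of agent $i$.

\begin{example}\label{ex:counter}
Let $\kappa\ge1$. Take the path $1,\dots,n$ with $n=\kappa+2$, binary states and actions, $s^0=0$ and $s_i^{k+1}=a_i^k$. Then $M$ is the identity, so Assumption \ref{as:decay} holds with $\rho=1<1/\gamma$ for every $\beta$. Agents $1$, $2$ and $n$ play action $1$ with probabilities $(1+e^{-\theta_1})^{-1}$, $\frac14+\frac12s_1$ and $\frac14+\frac12s_2$, respectively. The others play uniformly. Let $f_n(\lambda)=\sum_{s_n}\lambda(s_n,1)$ and $f_j=0$ for $j<n$.

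For $k\ge2$ we have $\Pr(a_n^k=1)=\frac38+\frac14\Pr(a_1^{k-2}=1)$, so $\nabla_1F=\gamma^2/(16n(1-\gamma))$ at $\theta_1=0$. All shadow rewards in $\N_1^\kappa$ vanish, as do the scores of all agents but the first. Hence the algorithm of \cite{ying} never moves. The constant in its residual error does not depend on $\beta$, so letting $\beta\to\infty$ and $\epsilon\to0$ contradicts \eqref{eq:old}.
\end{example}

That the policy affects the rate of decay is recognized in \cite{lin,locality,wang2}. We account for it next.

\subsection{Localization of Trajectories}
Put $\Gamma=2+\rho e^{\beta\kappa}\max_i|\N_i^\kappa|$. The first part of the following lemma is a Dobrushin-type estimate in the spirit of \cite{alfano}.

\begin{lemma}\label{lem:couple}
\textbf{(I)} Let Assumption \ref{as:decay} hold. Suppose that $\theta,\theta'$ differ only on a set $U$ of agents, and that their local policies are within total variation $\alpha$ at every state. Then $\Pb_\theta$ and $\Pb_{\theta'}$ have a coupling with $\Pr(\tau_i\ne\tau_i')\le\alpha\Gamma^He^{-\beta d(i,U)}$ for all $i$.

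\textbf{(II)} Let $\widehat\Pb_l$, $l\in\N$, be local kernels that depend only on $(s,a)_{\N_l^\kappa}$. Let $\widehat\Pb_\theta$ be the trajectory law they generate with $\xi$ and $\pi_\theta$, and put
\[
e_l=\E_\theta\sum_{k<H}\TV\big(\Pb_l(\cdot|s^k,a^k),\widehat\Pb_l(\cdot|s^k,a^k)\big).
\]
Then $\Pb_\theta$ and $\widehat\Pb_\theta$ have a coupling with $\Pr(\tau_i\neq\tau_i')\le\sum_{l\in\N_i^{2\kappa H}}e_l$ for all $i$.
\end{lemma}

\begin{proof}
Start both trajectories at the same state. Given the past, couple each local action, and then each local next state, maximally and independently across agents.

(I) Let $x_l^k$ be the probability of a disagreement in $s_l^k$, and $y_l^k$ that of a disagreement in $(s^k_{\N_l^\kappa},a_l^k)$. Changing the arguments of $\Pb_i$ one agent at a time, we obtain
\[
y_l^k\le\sum_{m\in\N_l^\kappa}x_m^k+\alpha\mathbf 1\{l\in U\},\qquad x_i^{k+1}\le\sum_lM_{il}y_l^k .
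\]
Let $Y_k=\max_le^{\beta d(l,U)}y_l^k$. The triangle inequality for $d$ gives $x_i^{k+1}\le\rho Y_ke^{-\beta d(i,U)}$, and then $Y_{k+1}\le(\Gamma-2)Y_k+\alpha$. Since $Y_0\le\alpha$, we get $Y_k\le\alpha\Gamma^k$. Summing over $k<H$ proves the claim.

(II) Call a disagreement in $s_l^{k+1}$ \emph{new} if the two copies of $(s^k,a^k)_{\N_l^\kappa}$ agree. The probability that agent $l$ ever has a new disagreement is at most $e_l$. The policies are identical, so an action disagreement requires a simultaneous state disagreement within distance $\kappa$. A state disagreement that is not new therefore requires one at the previous step within distance $2\kappa$. Tracing backwards, $\tau_i\neq\tau_i'$ requires a new disagreement in $\N_i^{2\kappa H}$.
\end{proof}

\subsection{Localized Policy Gradient Estimator}
We keep the two regularity conditions of \cite{ying}.

\begin{assumption}\label{as:utility}
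Agent $j$ knows a closed convex set $\Lambda_j$ containing every $\lambda_j^\theta$, on which $\|\nabla f_j(\lambda)\|_\infty\le M_f$ and $\|\nabla f_j(\lambda)-\nabla f_j(\lambda')\|_\infty\le L_\lambda\|\lambda-\lambda'\|$.
\end{assumption}

\begin{assumption}\label{as:policy}
The scores satisfy $\|\psi_{\theta_i}\|\le M_\psi$, and $\nabla F$ is $L_\theta$-Lipschitz.
\end{assumption}

We name the set $\Lambda_j$ because $\nabla f_j$ is evaluated at estimates, as it is in \cite{ying}. Let $\Pi_j$ be the Euclidean projection onto $\Lambda_j$. Fix a radius $R$ and define
\[
V=\max_i|\N_i^{2R}|,\qquad G=\frac{2HM_\psi}{1-\gamma}\Big(M_f+\frac{2L_\lambda}{1-\gamma}\Big),\qquad \zeta=\Gamma^He^{-\beta R},\qquad b=\zeta+\frac{\gamma^H}{1-\gamma}.
\]
If $R$ is at least the diameter of the graph, we set $\zeta=0$ instead. Lemma \ref{lem:couple}(I) is then never needed.

Fix $\theta$ and $j$, and let $\Qb$ be a trajectory law that stands in for $\Pb_\theta$. Let $\mc B$ be a batch of $B$ independent trajectories from a law with respect to which $\Qb$ has a density $w\le2$. For $i\in\N_j^R$, we estimate $\nabla_iF_j(\theta)$ by
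\begin{equation}\label{eq:est}
\widetilde g_{ij}=\frac1B\sum_{\tau\in\mc B}w(\tau)\langle\widetilde r_j,\nu_j(\tau)\rangle\Psi_i(\theta;\tau),\qquad
\widetilde r_j=\nabla f_j\Big(\Pi_j\Big[\frac1B\sum_{\tau\in\mc B}w(\tau)\nu_j(\tau)\Big]\Big).
\end{equation}
The population versions are $\widehat r_j=\nabla f_j(\Pi_j\E_\Qb\nu_j)$ and $\widehat g_{ij}=\E_\Qb[\langle\widehat r_j,\nu_j\rangle\Psi_i]$. For $i\notin\N_j^R$, put $\widetilde g_{ij}=\widehat g_{ij}=0$. Since $\|\nu_j\|_1\le1/(1-\gamma)$ and $\|\Psi_i\|\le HM_\psi$, we always have $\|\widetilde g_{ij}\|\le G$.

\begin{proposition}\label{prop:est}
Let Assumptions \ref{as:decay}--\ref{as:policy} hold.

\textbf{(I)} If $\Qb$ and $\Pb_\theta$ have a coupling with $\Pr(\tau_i\ne\tau_i')\le\alpha$ for all $i\in\N_j^R$, then for all $i\in\N$,
\[
\|\widehat g_{ij}-\nabla_iF_j(\theta)\|\le G\big(b+2\alpha\mathbf 1\{i\in\N_j^R\}\big).
\]

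\textbf{(II)} For every $\iota>0$, with probability at least $1-4Ve^{-\iota}$, we have $\|\widetilde g_{ij}-\widehat g_{ij}\|\le G\sqrt{8\iota/B}$ for all $i$.
\end{proposition}

\begin{proof}
(I) Hold the shadow reward $r=\nabla f_j(\lambda_j^\theta)$ fixed. The chain rule and the likelihood-ratio identity give
\[
\nabla_iF_j(\theta)=\sum_{k\ge0}\gamma^k\,\E\Big[r(s_j^k,a_j^k)\sum_{h\le k}\psi_{\theta_i}(a_i^h|s^h_{\N_i^\kappa})\Big],
\]
where termwise differentiation is justified by uniform convergence. The first $H$ terms sum to $g:=\nabla_i\E_\theta\langle r,\nu_j\rangle=\E_\theta[\langle r,\nu_j\rangle\Psi_i]$. The remainder has norm at most
\begin{equation}\label{eq:tail}
M_fM_\psi\sum_{k\ge H}(k+1)\gamma^k\le\frac{2HM_\psi M_f\gamma^H}{(1-\gamma)^2}.
\end{equation}

Suppose that $d(i,j)>R$. Changing $\theta_i$ by $u$ changes the policy of agent $i$ by at most $M_\psi\|u\|$ in total variation. By Lemma \ref{lem:couple}(I), it changes $\E_\theta\langle r,\nu_j\rangle$ by at most $2M_fM_\psi\zeta\|u\|/(1-\gamma)$. Thus $\|g\|\le G\zeta$, and \eqref{eq:tail} gives the claim.

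Suppose that $d(i,j)\le R$. The coupling gives $\|\E_\Qb\nu_j-\lambda_j^\theta\|\le(2\alpha+\gamma^H)/(1-\gamma)$. Since $\Pi_j$ is nonexpansive, $\|\widehat r_j-r\|_\infty$ is at most $L_\lambda$ times this. The two copies of $(\tau_i,\tau_j)$ differ with probability at most $2\alpha$. Hence
\[
\|\widehat g_{ij}-g\|\le\frac{HM_\psi}{1-\gamma}\Big(\frac{L_\lambda(2\alpha+\gamma^H)}{1-\gamma}+4M_f\alpha\Big).
\]
The sum of this bound and \eqref{eq:tail} is at most $G(2\alpha+\gamma^H/(1-\gamma))$.

(II) We use the following case of \cite[Theorem 3.5]{pinelis}: the average of $B$ i.i.d.\ Euclidean vectors of norm at most $C$ lies within $C\sqrt{8\iota/B}$ of its mean, with probability at least $1-2e^{-\iota}$. Apply it to $w\nu_j$ with $C=2/(1-\gamma)$, and to each $w\langle\widehat r_j,\nu_j\rangle\Psi_i$ with $C=2HM_\psi M_f/(1-\gamma)$. These are at most $2V$ events. On their intersection, replacing $\widehat r_j$ by $\widetilde r_j$ changes the latter averages by at most $\frac{2HM_\psi}{1-\gamma}\cdot\frac{2L_\lambda}{1-\gamma}\sqrt{8\iota/B}$. The two errors sum to $G\sqrt{8\iota/B}$.
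\end{proof}

\subsection{Algorithm Design}
The two algorithms differ in their choice of $\Qb$.

\paragraph{Local Reuse of Batches (Algorithm \ref{alg:free})} Let $\omega=1/(2HM_\psi)$. A batch drawn under $\pi_{\bar\theta}$ is \emph{usable by agent $j$ at $\theta$} if $\sum_{l\in\N_j^{2R}}\|\theta_l-\bar\theta_l\|\le\omega$. In that case the bound on the scores gives
\begin{equation}\label{eq:weight}
w_j(\tau):=\prod_{l\in\N_j^{2R}}\prod_{k<H}\frac{\pi^l_{\theta_l}(a_l^k|s^k_{\N_l^\kappa})}{\pi^l_{\bar\theta_l}(a_l^k|s^k_{\N_l^\kappa})}\le e^{1/2}<2 .
\end{equation}
This weight is the density of $\Qb=\Pb_{\theta'}$ with respect to $\Pb_{\bar\theta}$, where $\theta'$ equals $\theta$ on $\N_j^{2R}$ and $\bar\theta$ elsewhere. By Lemma \ref{lem:couple}(I), Proposition \ref{prop:est}(I) applies with $\alpha=\zeta$, so
\begin{equation}\label{eq:bias}
\|\widehat g_{ij}-\nabla_iF_j(\theta)\|\le3Gb\qquad\text{for all }i.
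\end{equation}

Different parts of the network may move at very different speeds. We therefore keep batches at several levels, refreshing the larger ones less often. Each agent takes the largest batch it can use. An agent is forced onto a small batch only when its neighborhood has moved far, and the progress made during that movement pays for the extra noise.

\begin{algorithm}[ht]
\caption{Distributed Policy Gradient with Local Reuse of Batches}\label{alg:free}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta^0$; step-size $\eta$; mesh $\mu$; periods $K_q=2^qK_0$ and sizes $B_q=4^qB_0$ for $q=0,\dots,Q$.
\FOR{$t=0,\dots,T-1$}
\STATE For each $q$ such that $K_q$ divides $t$, replace the level-$q$ batch by $B_q$ new trajectories from $\Pb_{\theta^t}$.
\STATE Each agent $j$ selects the highest level $q_j^t$ whose batch it can use at $\theta^t$. This batch and the weights \eqref{eq:weight} define $\widetilde g_{ij}$ through \eqref{eq:est}.
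\STATE Each agent $i$ rounds the coordinates of $\sum_{j\in\N_i^R}\widetilde g_{ij}$ toward zero to multiples of $\mu$, calls the result $v_i^t$, and sets $\theta_i^{t+1}=\theta_i^t+\eta v_i^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Several ingredients have centralized precedents. Importance weights are controlled by limiting movement in \cite{tsivr}. A covering argument handles reused data in \cite{montenegro}. Nested batches appear in \cite{snvrg}, and \cite{ji} sizes batches according to past gradients. Here the level is chosen separately in each neighborhood, and rounding makes a union bound possible without continuity of the score.

\paragraph{Local Transition Tables (Algorithm \ref{alg:model})} For each configuration $x$ of $(s,a)_{\N_l^\kappa}$, agent $l$ records the number $m_l(x)$ of real visits to $x$. It also records the empirical law $\widehat\Pb_l(\cdot|x)$ of its next state, which is arbitrary if $m_l(x)=0$. Gradients are computed by simulating these tables from initial states drawn from $\xi$. Simulation uses no transitions of the real system. Training on learned local models was proposed in \cite{du}; our contribution is the sampling rule in line 6 and the resulting rate.

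\begin{algorithm}[ht]
\caption{Distributed Policy Gradient with Local Transition Tables}\label{alg:model}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta^0$; step-size $\eta$; initial distribution $\xi$; size $B$; $N$ blocks of length $K$, with $T=NK$.
\FOR{block $h=0,\dots,N-1$}
\FOR{$t=hK,\dots,(h+1)K-1$}
\STATE Simulate $B$ trajectories from $\widehat\Pb_{\theta^t}$ and form \eqref{eq:est} with $w=1$. Each agent $i$ sets $v_i^t=\sum_{j\in\N_i^R}\widetilde g_{ij}$ and $\theta_i^{t+1}=\theta_i^t+\eta v_i^t$.
\ENDFOR
\STATE Using a shared random seed, draw $t$ uniformly from the block. Run one real trajectory under $\pi_{\theta^t}$ and update the tables.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
States and actions are exchanged only within $\kappa$ hops. In Algorithm \ref{alg:free}, agent $l$ also relays, over $2R$ hops, its displacement for each level and its factor of \eqref{eq:weight} for each stored trajectory. In both algorithms, agent $j$ relays the scalars $w\langle\widetilde r_j,\nu_j\rangle$ over $R$ hops. As in \cite[Algorithm 1]{ying}, $\xi$ is an input to Algorithm \ref{alg:model}.
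\end{remark}

\section{CONVERGENCE ANALYSIS}
We start from the usual ascent inequality. As in analyses of variance reduction such as \cite{page}, we keep its negative term.

\begin{lemma}\label{lem:ascent}
If $\eta\le1/(2nL_\theta)$ and $\theta^{t+1}=\theta^t+\eta v^t$, then
\[
\frac1T\sum_{t<T}\mc E(\theta^t)\le\frac{4M_f}{(1-\gamma)\eta T}+\frac1{nT}\sum_{t<T}\Big(\|v^t-\nabla\Phi(\theta^t)\|^2-\frac12\|v^t\|^2\Big).
\]
\end{lemma}

\begin{proof}
Since $\Phi$ is $nL_\theta$-smooth,
\[
\Phi(\theta^{t+1})-\Phi(\theta^t)\ge\eta\langle\nabla\Phi(\theta^t),v^t\rangle-\frac\eta4\|v^t\|^2
=\frac\eta2\Big(\|\nabla\Phi(\theta^t)\|^2+\frac12\|v^t\|^2-\|v^t-\nabla\Phi(\theta^t)\|^2\Big).
\]
Sum over $t$, and note that $F(\theta^T)-F(\theta^0)\le2M_f/(1-\gamma)$ by Assumption \ref{as:utility}.
\end{proof}

For Algorithm \ref{alg:free}, let $Q\ge1$, let $T$ be a multiple of $K_Q$, and choose
\begin{equation}\label{eq:param}
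\begin{gathered}
K_0=\Big\lceil\frac{2nL_\theta\omega}{V^2G}\Big\rceil,\qquad \eta=\frac{\omega}{V^2GK_0},\qquad B_0=\lceil192Q\iota\rceil,\\
\iota=pV\log\Big(1+\frac{2\omega}{\eta\mu}\Big)+\log\frac{8nVT}{\delta}.
\end{gathered}
\end{equation}
The next proposition bounds how often small batches are used.

\begin{proposition}\label{prop:levels}
Under \eqref{eq:param}, the level-$0$ batch is always usable by every agent, and every run satisfies
\[
\sum_{t<T}\sum_j\frac1{B_{q_j^t}}\le\frac{nT}{B_Q}+\frac{4Q}{B_0V^2G^2}\sum_{t<T}\|v^t\|^2 .
\]
\end{proposition}

\begin{proof}
Suppose that all earlier iterations had usable batches. Then all earlier directions satisfy $\|v_l\|\le VG$. Since the last level-$0$ refresh, the agents of $\N_j^{2R}$ have moved by at most $V\cdot K_0\eta\cdot VG=\omega$ in total. The first claim follows by induction.

Split time into the windows of length $K_q$ during which the level-$q$ batch is fixed. Suppose that agent $j$ cannot use this batch at some time in a window $I$. By the triangle and Cauchy--Schwarz inequalities,
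\[
\omega^2<\Big(\eta\sum_{l\in\N_j^{2R}}\sum_{t\in I}\|v_l^t\|\Big)^2\le\eta^2VK_q\sum_{l\in\N_j^{2R}}\sum_{t\in I}\|v_l^t\|^2 .
\]
Each window contains $K_q$ times, and each $l$ lies in at most $V$ of the sets $\N_j^{2R}$. The number $U_q$ of pairs $(j,t)$ at which level $q$ is unusable therefore satisfies
\[
U_q\le\Big(\frac{\eta VK_q}{\omega}\Big)^2\sum_t\|v^t\|^2=\frac{4^q}{V^2G^2}\sum_t\|v^t\|^2 .
\]
If $q_j^t=q<Q$, then level $q+1$ is unusable. The sum in the statement is thus at most $nT/B_Q+\sum_{q<Q}U_{q+1}/B_q$, which gives the result.
\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumptions \ref{as:decay}--\ref{as:policy} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm \ref{alg:free} with the parameters \eqref{eq:param} satisfies
\[
\frac1T\sum_{t<T}\mc E(\theta^t)\le\frac{4M_f}{(1-\gamma)\eta T}+\frac{V^2G^2}{8\cdot4^Q}+3p\mu^2+27(nGb)^2 .
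\]
\end{theorem}

\begin{proof}
Condition on the history just before some batch is drawn at $\bar\theta$, and fix $j$. For this batch, $\widetilde g_{ij}$ and $\widehat g_{ij}$ depend on the target $\theta$ only through $\theta_{\N_j^{2R}}$. Every later iterate differs from $\bar\theta$ by multiples of $\eta\mu$ in each coordinate. Hence there are at most $(1+2\omega/(\eta\mu))^{pV}$ values of $\theta_{\N_j^{2R}}$ at which $j$ can use the batch, and this set is determined before the batch is drawn.

Apply Proposition \ref{prop:est}(II) to all these values, all $j$, and all of the at most $2T$ batches. By the choice of $\iota$, with probability at least $1-\delta$ every estimate used by the algorithm satisfies $\|\widetilde g_{ij}-\widehat g_{ij}\|^2\le8G^2\iota/B_{q_j^t}$.

On this event, split the error of $v_i^t$ into rounding, sampling and the bias \eqref{eq:bias}:
\[
\|v_i^t-\nabla_i\Phi(\theta^t)\|^2\le3p\mu^2+3V\sum_{j\in\N_i^R}\frac{8G^2\iota}{B_{q_j^t}}+27(nGb)^2 .
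\]
By Proposition \ref{prop:levels}, the middle terms sum over $i$ and $t$ to at most
\[
\frac{24V^2G^2\iota\, nT}{B_Q}+\frac{96Q\iota}{B_0}\sum_t\|v^t\|^2\le\frac{nTV^2G^2}{8\cdot4^Q}+\frac12\sum_t\|v^t\|^2 .
\]
Since $\eta\le1/(2nL_\theta)$, Lemma \ref{lem:ascent} applies, and its negative term cancels the last sum.
\end{proof}

From now on, given $\epsilon\in(0,1)$, we choose $H$ and $R$ so that
\begin{equation}\label{eq:HR}
nGb\le\sqrt\epsilon/12,\qquad R\ge2\kappa H .
\end{equation}
As $G$ is linear in $H$, it suffices to take $H=\mc O(\log(2n/\epsilon))$ and $R=\mc O(\beta^{-1}\log\Gamma\cdot\log(2n/\epsilon))$. If balls in the graph grow polynomially with the radius, and $\kappa,\beta,\rho$ are fixed, then $V$ is polylogarithmic in $n/\epsilon$.

\begin{theorem}\label{thm:free}
Let Assumptions \ref{as:decay}--\ref{as:policy} and \eqref{eq:HR} hold, and let $\epsilon,\delta\in(0,1)$. There are $Q,\mu,T$ such that, with probability at least $1-\delta$, Algorithm \ref{alg:free} satisfies
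\[
\frac1T\sum_{t<T}n\|\nabla F(\theta^t)\|^2\le\epsilon ,
\]
and it uses $\tO(pV^4\epsilon^{-3/2})$ samples. Without Assumption \ref{as:decay}, the same holds with $V=n$.
\end{theorem}

\begin{proof}
Let $x=\max\{1,VG/\sqrt\epsilon\}$, and let $Q$ be the least positive integer with $2^Q\ge x$. Put $\mu=\sqrt{\epsilon/(12p)}$. Let $T$ be the least multiple of $K_Q$ with $\eta T\ge16M_f/((1-\gamma)\epsilon)$. Each of the four terms in Theorem \ref{thm:conv} is then at most $\epsilon/4$.

Since $\eta K_Q=2^Q\omega/(V^2G)\ge\omega/(V\sqrt\epsilon)$, we have
\[
\frac T{K_Q}\le1+\frac{32HM_\psi M_fV}{(1-\gamma)\sqrt\epsilon}\le17x .
\]
Also $B_Q\le4x^2B_0$. The number of trajectories is therefore
\[
\sum_{q\le Q}\frac{T}{K_q}B_q\le\frac{2T}{K_Q}B_Q\le136x^3B_0 .
\]
Each trajectory costs $H$ samples, and $B_0=\tO(pV)$. For the last claim, take $R$ at least the diameter.
\end{proof}

We turn to Algorithm \ref{alg:model}. Define
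\[
S=\max_l|\mc S_l|,\qquad X=\max_l|\mc S_{\N_l^\kappa}||\mc A_{\N_l^\kappa}|,\qquad
\varsigma_\kappa=\max_l\sum_{j\notin\N_l^\kappa}M_{lj}\le\rho\phi_0^\kappa .
\]
Here $X$ is also the size of a truncated Q-table in \cite{ying}. Let $e_l^t$ be the quantity in Lemma \ref{lem:couple}(II) for $\theta^t$ and the tables in use at iteration $t$. We bound it by the counting argument familiar from tabular and factored MDPs \cite{jaksch,osband}. No exploration assumption is needed, because a configuration contributes to $e_l^t$ only as often as it is visited.

\begin{proposition}\label{prop:count}
Let $\iota'=S+\log(3nXNH/\delta)$. With probability at least $1-2\delta/3$,
\[
\frac1{nT}\sum_{t<T}\sum_l(e_l^t)^2\le2H^2\varsigma_\kappa^2+\frac{4H\iota'}{N}\Big(X\big(H+\log(NH)\big)+H\log\frac3\delta\Big).
\]
\end{proposition}

\begin{proof}
Fix $l$, a configuration $x$ and a set $A\subseteq\mc S_l$. Consider the variables $\mathbf 1\{s_l^{k+1}\in A\}-\Pb_l(A|s^k,a^k)$ at successive real visits to $x$, padded with zeros. They are martingale differences, each confined to a predictable interval of length one. By the Azuma--Hoeffding inequality, the sum of the first $m$ exceeds $\sqrt{m\iota'/2}$ with probability at most $e^{-\iota'}$. Moreover, the kernels $\Pb_l$ at two global pairs extending $x$ are within total variation $\varsigma_\kappa$. Take a union bound over $l$, $x$, $A$ and $m\le NH$. With probability at least $1-\delta/3$, at all times and for all $(s,a)$ extending $x$,
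\[
\TV\big(\Pb_l(\cdot|s,a),\widehat\Pb_l(\cdot|x)\big)\le\varsigma_\kappa+\sqrt{\iota'/(1+m_l(x))} .
\]
(This is trivial if $m_l(x)=0$.) Write $x_l^k=(s^k,a^k)_{\N_l^\kappa}$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:el}
(e_l^t)^2\le2H^2\varsigma_\kappa^2+2H\iota'\,\E_{\theta^t}\sum_{k<H}\frac1{1+m_l(x_l^k)} .
\end{equation}

Let $Y_h=\frac1n\sum_l\sum_{k<H}(1+m_l(x_l^k))^{-1}\in[0,H]$, evaluated on the real trajectory of block $h$ with the counts from before that trajectory. Let $\bar Y_h$ be its conditional mean given everything preceding line 6 in that block. The tables are fixed during the block and $t$ is drawn uniformly. Thus $\bar Y_h$ is exactly the average, over $l$ and over the block, of the expectation in \eqref{eq:el}.

The $m$-th visit to a configuration contributes at most $1/\max\{1,m-H+1\}$ to the inner sum. Hence $\sum_hY_h\le X(H+\log(NH))$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the partial products of $\exp((\bar Y_h/2-Y_h)/H)$ form a supermartingale. By Markov's inequality, $\sum_h\bar Y_h\le2\sum_hY_h+2H\log(3/\delta)$ with probability at least $1-\delta/3$. Averaging \eqref{eq:el} completes the proof.
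\end{proof}

\begin{theorem}\label{thm:model}
Let Assumptions \ref{as:decay}--\ref{as:policy} and \eqref{eq:HR} hold, and let $\epsilon,\delta\in(0,1)$. There are $\eta,B,N,K$ such that, with probability at least $1-\delta$, Algorithm \ref{alg:model} satisfies
\[
\frac1T\sum_{t<T}n\|\nabla F(\theta^t)\|^2\le\epsilon+24G^2H^2V^4\varsigma_\kappa^2 ,
\]
and it uses $\tO(SXV^4\epsilon^{-1})$ samples. Here $\varsigma_\kappa\le\rho\phi_0^\kappa$, and $\varsigma_\kappa=0$ if each $\Pb_l$ depends only on $\N_l^\kappa$.
\end{theorem}

\begin{proof}
Choose $N=\tO(SXV^4/\epsilon)$ so that the second term in Proposition \ref{prop:count} is at most $\epsilon/(48G^2V^4)$. Let $\eta=1/(2nL_\theta)$, and choose $K$ with $\eta T\ge16M_f/((1-\gamma)\epsilon)$. Put $\iota''=\log(12nVT/\delta)$ and $B=\lceil96V^2G^2\iota''/\epsilon\rceil$.

Apply Proposition \ref{prop:est} with $\Qb=\widehat\Pb_{\theta^t}$. Part (II), with $\iota''$, holds for all $j$ and $t$ with probability at least $1-\delta/3$. Since $R\ge2\kappa H$, Lemma \ref{lem:couple}(II) shows that part (I) holds with $\alpha_j=\sum_{l\in\N_j^{2R}}e_l^t$. Two applications of the Cauchy--Schwarz inequality give
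\[
\sum_i\Big(\sum_{j\in\N_i^R}\alpha_j\Big)^2\le V^2\sum_j\alpha_j^2\le V^4\sum_l(e_l^t)^2 .
\]
Consequently,
\[
\frac1n\|v^t-\nabla\Phi(\theta^t)\|^2\le\frac{24V^2G^2\iota''}{B}+3(nGb)^2+\frac{12G^2V^4}{n}\sum_l(e_l^t)^2 .
\]
The first two terms are at most $\epsilon/4$ each. By Proposition \ref{prop:count}, the third averages to at most $\epsilon/4+24G^2H^2V^4\varsigma_\kappa^2$. Lemma \ref{lem:ascent} gives the bound, and the number of samples is $NH$.
\end{proof}

\begin{remark}
The sample count depends on $L_\theta$ only logarithmically in Theorem \ref{thm:free}, and not at all in Theorem \ref{thm:model}. The number of iterations still grows linearly with $nL_\theta/\epsilon$. Our gains concern samples, and we claim none in computation or communication. On graphs of exponential growth, $V$ can be as large as $n$.
\end{remark}

\section{LOWER BOUNDS}
The hard instances have independent agents on an arbitrary graph. Each agent has $\mc S_i=\{0,1\}$, $s_i^0=0$, a known state-independent policy class, and the linear utility $f_i(\lambda)=\sum_a\lambda(1,a)$. Its kernel is $\Pb_i(1|s,a)=g_i(a_i)$ for an unknown $g_i:\mc A_i\to[\frac14,\frac34]$. Thus
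\begin{equation}\label{eq:bandit}
F_i(\theta)=\frac\gamma{1-\gamma}\,\E_{a\sim\pi^i_{\theta_i}}g_i(a).
\end{equation}
Assumptions \ref{as:decay}--\ref{as:policy} will hold with $\rho=\frac12$, every $\beta$, $M_f=M_\psi=1$, $L_\lambda=0$ and $nL_\theta=2\gamma/(1-\gamma)$. The algorithm may be centralized and randomized. For each sample it may choose any $(s,a)$ and observe the whole next state. Symbols defined in this section are local to it.

\begin{theorem}\label{thm:lower}
There is $c_\gamma>0$, depending only on $\gamma$, such that the following hold for every $n$.

\textbf{(I)} For every $N\ge1$, there is a family of such instances with $p=1$ and $|\mc A_i|=4$ with the following property. Any algorithm using at most $N$ samples returns, on some instance and with probability at least $1/4$, a point with $\mc E\ge c_\gamma/N$.

\textbf{(II)} For all integers $k\ge1$ and $J\ge2$, there is a family of such instances with $p=2k+1$ and a finite action set with the following property. Any algorithm using at most $J^3/2$ samples returns, on some instance and with probability at least $3/4$, a point with
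\[
\mc E\ge c_\gamma\,k^{-6}J^{-2-24/k}(\log J)^{-2}.
\]
\end{theorem}

With $k=\lceil\log J\rceil$, part (II) shows that $\Omega(\epsilon^{-3/2}\log^{-12}(1/\epsilon))$ samples are needed when $p=\mc O(\log(1/\epsilon))$. On graphs of polynomial growth, this matches Theorem \ref{thm:free} up to logarithmic factors. For fixed $k$ the exponent is $\frac32\cdot\frac k{k+12}$, which approaches $3/2$ as $k$ grows. The scores in the construction are also Lipschitz.

\begin{proof}[Proof of Theorem \ref{thm:lower}(I)]
For $a\in\{0,1,2,3\}$, let
\[
\pi^i_{\theta_i}(a)=\tfrac14+\tfrac18\cos(\theta_i-a\pi/2),\qquad g_i(a)=\tfrac12+\Delta\cos(a\pi/2-\varphi_i),
\]
where $\Delta^2=1/(75N)$ and the $\varphi_i$ are independent and uniform on $\{0,\pi/2\}$. Then $\E g_i(a)=\frac12+\frac\Delta4\cos(\theta_i-\varphi_i)$.

Changing $\varphi_i$ changes the law of each observation by at most $6\Delta^2$ in relative entropy. By the chain rule and Pinsker's inequality, it changes the law of the output by at most $1/5$ in total variation. Every $\theta_i$ satisfies $\sin^2(\theta_i-\varphi)\ge\frac12$ for at least one of the two values of $\varphi$. So the output satisfies $\sin^2(\theta_i-\varphi_i)\ge\frac12$ with probability at least $2/5$. It follows that, with probability at least $1/4$, this happens for at least $n/5$ agents. By \eqref{eq:bandit}, we then have $\mc E\ge\gamma^2\Delta^2/(160(1-\gamma)^2)$. Averaging over the $\varphi_i$ yields an instance.
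\end{proof}

For part (II), we place all stationary points at the ends of long hidden paths. Hidden paths go back to \cite{vavasis,bubeck}, and chains that are revealed one link at a time underlie \cite{carmon,arjevani}. Our setting has two further constraints: the objective must be bounded, and the learner observes noisy values of a fixed function. We use a tube that widens and then narrows abruptly, $J$ times over. The narrow exits are too small to guess, and the only hint of their position is a signal of size $\mc O(1/J)$.

\subsection{A Hidden Ridge}
Write $|\cdot|$ for the $\ell_1$ norm. All balls in this section are closed $\ell_1$ balls. A function $g$ \emph{climbs at $u$ at rate $c$} if there is $v$ with $|v|=1$ such that $g(u'+sv)\ge g(u')+cs$ whenever $s\ge0$ and both $u'$ and $u'+sv$ lie in the unit ball around $u$.

Put $D=32(4J)^{4/k}$, $L=4D^3$ and $x_\star=(J+1)L$. For $1\le t<J$, the $t$-th \emph{secret} is $\sigma_t=(z_t,y_{t+1})$. Here $z_t$ and $y_{t+1}$ are uniform in the balls of radii $D$ and $D^2$ around $0\in\R^k$, and all are independent. Let $y_1=z_J=c_0=0$ and $c_t=y_t+z_t$. \emph{Stage $t$}, for $1\le t\le J$, consists of the numbers $x=(t+\alpha)L$ with $0<\alpha\le1$. On it, define the center, crest and radius of the tube by
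\[
o(x)=(1-\alpha)c_{t-1}+\alpha y_t,\qquad c(x)=o(x)+\alpha z_t,\qquad \varrho(x)=10+\alpha D .
\]
Stage $0$ is $x\le L$, where $o=c=0$ and $\varrho=10$. For $x>x_\star$, put $c(x)=c_J$. For $u=(x,y)\in\R\times\R^k$, let
\[
E(u)=|y-o(x)|-\varrho(x),\qquad \Omega=\{u:-34\le x\le x_\star,\ E(u)\le0\},
\]
and let $\Omega_t$ be the part of $\Omega$ in stage $t$. Define
\[
\mc T(u)=L+\frac x8-|y-c(x)|,\qquad
\mc R(u)=\begin{cases}\mc T(u),&u\in\Omega,\\-|u|,&u\notin\Omega.\end{cases}
\]

We record three consequences of the definitions.
\begin{itemize}
\item Since $(2D^2+2D)/L\le1/D$, the crest is $1/D$-Lipschitz, and $E$ is $1/D$-Lipschitz in $x$ within a stage.
\item We have $E(u)\le|y-c(x)|-10$. Each $\Omega_t$ is convex. The set $\Omega$ is closed, because the limiting first slice of a stage lies in the last slice of the preceding stage.
\item On $\Omega$ we have $|y-c(x)|\le2D+10$ and $|y|\le L$. Hence $\mc T\ge1$ and $\mc T(u)+|u|\le2x_\star$ there.
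\end{itemize}

\begin{lemma}\label{lem:ridge}
The function $\mc R$ climbs at rate $1/16$ at every point outside $\mc Z:=\{(x,y):|x-x_\star|\le1,\ |y-c(x)|\le8\}$.
\end{lemma}

\begin{proof}
Entering $\Omega$ raises $\mc R$ from a nonpositive value to at least $1$, and $s\le2$ in the definition of climbing. It therefore suffices to find a direction with three properties in the unit ball around $u$. Motion along it never leaves $\Omega$. If the ball meets $\Omega$, then $\mc T$ increases at rate $1/16$. If the ball is not contained in $\Omega$, then $-|\cdot|$ increases at rate $1/16$. Write $\ell=|y-c(x)|$, and let $u'=(x',y')$ lie in the ball.

\emph{Case 1: $\ell\le8$ and $-32\le x<x_\star-1$.} The ball lies in $\Omega$. Along $(1,0)$, $\mc T$ increases at rate at least $\frac18-\frac1D\ge\frac1{16}$.

\emph{Case 2: $x>x_\star+1$.} The ball misses $\Omega$, and the direction $(-1,0)$ has rate $1$.

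\emph{Case 3: $\ell>8$ and $2\le x\le x_\star+1$.} Let $e=(c(x)-y)/\ell$ and $v=(-2,e)/3$. Since $x'>0$, the function $-|\cdot|$ increases at rate at least $1/3$. We have $|y'+\ell e-c(x')|\le1$ and $|y'-c(x')|\ge\ell-1$. By convexity, replacing $y'$ by $y'+te$ with $0\le t\le\ell$ lowers the distance to $c(x')$ by at least $t(\ell-2)/\ell\ge3t/4$. Thus $\mc T$ increases along $v$ at rate at least $\frac13(\frac34-\frac28-\frac2D)\ge\frac1{16}$.

If $u'\in\Omega$, then $\ell\le2D+11$ and $E(x',y'+\ell e)\le-9$. For small $t>0$, the number $x'-2t$ lies in the same stage as $x'$. Convexity in $y$ then gives
\[
E(x'-2t,y'+te)\le-\frac{9t}{2D+11}+\frac{2t}D\le0 .
\]
As $\Omega$ is closed, motion along $v$ cannot leave $\Omega$ within the ball.

\emph{Case 4: $x<2$, and either $\ell>8$ or $x<-32$.} Here $\ell=|y|$ and $|u|>8$. Take $v=-u/|u|$, which moves $u'$ toward $u'-u$, a point of the unit ball around $0$. The convex set $\Omega_0$ contains that ball, so the motion does not leave $\Omega$. On stage $0$, both $\mc T$ and $-|\cdot|$ are concave and $1$-Lipschitz. Their gains from $u'$ to $u'-u$ are at least $|y|-x/8-2$ and $|u|-2$, respectively. Under either alternative, both gains are at least $|u|/16$. Concavity gives the rate.
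\end{proof}

\subsection{A Bounded Periodic Objective}
A bounded objective has near-stationary points throughout the parameter space. We take a periodic function and attach a copy of the ridge to each of its critical points.

Let $P=16x_\star$, $p=2k+1$ and $W_0(\vartheta)=\sum_{m=1}^p\operatorname{dist}(\vartheta_m,2P\mathbb Z)$. For $q\in P\mathbb Z^p$, select $k+1$ coordinates on which $q_m/P$ has the same parity, by a rule that depends only on the parities. Put $\varepsilon_q=1$ if this parity is odd, and $\varepsilon_q=-1$ otherwise. For $\vartheta\in q+[-P/2,P/2)^p$, split $\vartheta-q$ into its selected coordinates $u=u(\vartheta)\in\R^{k+1}$ and the rest $\bar u\in\R^k$. Define
\[
W(\vartheta)=W_0(\vartheta)+\varepsilon_q\,h(\bar u)\big(\mc R(u)+|u|\big),\qquad h(\bar u)=\max\{0,1-4\|\bar u\|_\infty/P\}.
\]
We have $0\le\mc R(u)+|u|\le2x_\star$, and the added term vanishes unless $\|\vartheta-q\|_\infty\le P/4$. The function $W$ is $2P$-periodic in each coordinate, and $|W|\le2pP$.

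\begin{lemma}\label{lem:periodic}
If $u(\vartheta)\notin\mc Z$, then $W$ or $-W$ climbs at $\vartheta$ at rate $1/32$.
\end{lemma}

\begin{proof}
If $\|\vartheta-q\|_\infty>P/4+1$, then $W=W_0$ on the unit ball around $\vartheta$, and $W_0$ has constant slope $\pm1$ there in some coordinate. Otherwise the ball lies in the cell of $q$.

If some $|\bar u_m|>1$, then $W_0$ has constant slope $\pm1$ in that coordinate on the ball. The added term is Lipschitz in that coordinate with constant $8x_\star/P=1/2$, so the rate is at least $1/2$.

In the remaining case, $h\ge1-8/P$ on the ball. Up to a function of $\bar u$, we have $\varepsilon_qW=h\,\mc R(u)-(1-h)|u|$. The direction from Lemma \ref{lem:ridge} gives a rate of at least $h/16-(1-h)\ge1/32$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(II)]
\emph{Step 1: smoothing.} Let $Z\in\R^p$ have independent logistic coordinates of scale $1/w$, and let $\phi$ be its density. Then $|\partial_m\log\phi|\le w$, $|\partial_m^2\log\phi|\le w^2/2$ and $\Pr(|Z|>\frac14)\le2pe^{-w/(4p)}$. Take $w=Cp\log(pP)$, with an absolute constant $C$ large enough that
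\[
2pP(4+w)\Pr(|Z|>\tfrac14)\le\tfrac1{128}.
\]
Let $\overline W(\vartheta)=\E W(\vartheta+Z)$. Split $\phi=\chi\phi+(1-\chi)\phi$, where $\chi(z)=\min\{1,\max\{0,2-4|z|\}\}$.

Suppose that $u(\vartheta)\notin\mc Z$, and take the sign and the direction $v$ from Lemma \ref{lem:periodic}. The part $\chi\phi$ has mass at least $3/4$ and is supported in $|z|\le1/2$. For $0<s\le1/2$, it contributes at least $3s/128$ to $\pm(\overline W(\vartheta+sv)-\overline W(\vartheta))$. The other part contributes, in absolute value, at most
\[
s\,\|W\|_\infty\,\|\partial_v((1-\chi)\phi)\|_{L^1}\le s\cdot2pP(4+w)\Pr(|Z|>\tfrac14)\le s/128 .
\]
Hence $\|\nabla\overline W(\vartheta)\|\ge1/64$.

\emph{Step 2: the instance.} Let $[\cdot]$ denote rounding down to a cubic grid whose mesh divides $2P$, followed by reduction modulo $2P$. Within one period, $W$ is locally Lipschitz away from the boundaries of finitely many bounded convex sets. The Lipschitz constant and the number and size of these sets are bounded independently of the secrets. So $W([\cdot])\to W$ in $L^1$ over a period as the mesh tends to zero, uniformly in the secrets. The periodization of $\nabla\phi$ is bounded. We can therefore fix one mesh such that, for all secrets,
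\begin{equation}\label{eq:slope}
\|\nabla_\vartheta\E W([\vartheta+Z])\|\ge1/128\qquad\text{whenever }u(\vartheta)\notin\mc Z .
\end{equation}

Let $\mc A_i$ be the grid modulo $2P$. Let $\pi^i_{\theta_i}$ be the law of $[\vartheta_i+Z]$, where $\vartheta_i=\theta_i/(w\sqrt p)$. Put $g_i=\frac12+W/(8pP)$, with independent secrets for different agents. The bounds on $\phi$ give $\|\nabla\pi^i_{\theta_i}(a)\|\le\pi^i_{\theta_i}(a)$ and $\|\nabla^2\pi^i_{\theta_i}(a)\|\le\frac32\pi^i_{\theta_i}(a)$. This verifies the stated constants and shows that the score is Lipschitz. We have $P=\mc O(J^{1+12/k})$ and $w=\mc O(k^{3/2}\log J)$, with absolute constants. By \eqref{eq:bandit} and \eqref{eq:slope},
\begin{equation}\label{eq:grad}
\|\nabla_i\Phi(\theta)\|\ge\frac{\gamma}{1024(1-\gamma)p^{3/2}wP}\ge\frac{c'_\gamma}{k^3J^{1+12/k}\log J}\qquad\text{whenever }u(\vartheta_i)\notin\mc Z .
\end{equation}

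\emph{Step 3: later stages are hard to guess.} Fix a point $u$ in stage $t'\ge2$, and condition on all secrets except $\sigma_{t'-1}=(z_{t'-1},y_{t'})$. The center at $u$ is $(1-\alpha)(y_{t'-1}+z_{t'-1})+\alpha y_{t'}$. If $\alpha\le1/D$, then $\varrho\le11$, and given $y_{t'}$ the center is uniform in a ball of radius at least $D-1$. If $\alpha>1/D$, then $\varrho\le11\alpha D$, and given $z_{t'-1}$ the center is uniform in a ball of radius $\alpha D^2$. In both cases, comparing volumes gives
\begin{equation}\label{eq:guess}
\Pr(u\in\Omega_{t'})\le(12/D)^k\le(4J)^{-4}.
\end{equation}

\emph{Step 4: one stage per block.} Fix an agent $i$. The secrets and sampling noise of the other agents can be treated as internal randomness of the algorithm. Each sample is then a query $a\in\mc A_i$, answered by a Bernoulli variable with mean $g_i(a)$. Pad the queries to $J-1$ blocks of $J^2$ each; this is possible because $(J-1)J^2\ge J^3/2$.

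The \emph{test points} of a block are the points $u(a)$ for its queries $a$. If the output has $u(\vartheta_i)=(x,y)$, we add the test point $(x_\star,y)$ to the last block. This point lies in $\Omega_J$ whenever $u(\vartheta_i)\in\mc Z$. Call block $t$ \emph{lucky} if one of its test points lies in $\bigcup_{t'>t}\Omega_{t'}$.

Let $\mc R_t$ be defined like $\mc R$, with the stages after $t$ removed from $\Omega$. It depends only on $\sigma_1,\dots,\sigma_t$. In the \emph{modified game}, block $t$ is answered with $\mc R_t$ in place of $\mc R$. Run the real and modified games with the same secrets and the same randomness. If no block of the modified game is lucky, then the two runs coincide and $u(\vartheta_i)\notin\mc Z$.

Fix $t$. Compare the modified game through block $t$ with a \emph{reference game}, which differs only in that $z_t$ is replaced by $0$ when block $t$ is answered. In the reference game, the answers depend only on $\sigma_1,\dots,\sigma_{t-1}$, so the later secrets are independent of the history. By \eqref{eq:guess}, block $t$ is lucky there with probability at most $(J^2+1)(4J)^{-4}$.

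Replacing $z_t$ by $0$ leaves $\Omega_0,\dots,\Omega_t$ unchanged and alters $\mc R_t$ by at most $D$. The Bernoulli means in the two games lie in $[\frac14,\frac34]$ and differ by at most $\Delta=D/(8pP)\le1/(10J)$. Conditioning on the secrets and on one answer at a time, we see that the likelihood ratio has second moment at most $(1+6\Delta^2)^{J^2}\le2$ under the reference game. By the Cauchy--Schwarz inequality, block $t$ is lucky in the modified game with probability at most
\[
\sqrt{2(J^2+1)(4J)^{-4}}\le\frac1{8J}.
\]
Summing over $t$ gives $\Pr(u(\vartheta_i)\in\mc Z)\le1/8$ in the real game.

By Markov's inequality, with probability at least $3/4$, at least half of the agents have $u(\vartheta_i)\notin\mc Z$. Then \eqref{eq:grad} gives the stated bound on $\mc E$. Averaging over the secrets yields an instance.
\end{proof}

\begin{remark}
The action set in part (II) grows with $J$. This is unavoidable when the transitions have range $\kappa$, since Theorem \ref{thm:model} gives the exponent $1$ for tables of fixed size.
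\end{remark}

\section{CONCLUSIONS}
We have determined, up to logarithmic factors, how the sample complexity of scalable MARL with general utilities depends on $\epsilon$ in two regimes. It is $\epsilon^{-3/2}$ for bounds free of the numbers of states and actions, and this rate is attained with no truncation error. It is $\epsilon^{-1}$ when the bound may depend on the size of a $\kappa$-hop table, up to a residual error caused only by interactions of longer range. We have not optimized the dependence on $V$, $p$ or $1/(1-\gamma)$. It also remains open whether, for fixed local spaces and long-range interactions, the exponent $1$ can be attained with no residual error and with polynomial dependence on $V$.

\end{document}
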